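# Sharp Rates for Online Learning with Slowly Converging Marginals

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how fast the input distributions must settle for online learning in a reproducing kernel Hilbert space to keep its i.i.d. rate, and what the rate becomes when they settle more slowly.

Smale and Zhou [16] obtained the rate $t^{-(2r-1)/(4r+2)}$ for a regression function of regularity $\frac12<r\le\frac32$. Their samples are independent, and the marginals converge exponentially in the dual of a Hölder space.

We allow a speed $t^{-b}$ with arbitrarily small $b>0$. We also treat marginals which do not converge at all, provided their time averages do. This covers periodic chains and deterministic equidistributed inputs. With a capacity exponent $\gamma$, where $\gamma=1$ is no assumption, the worst-case error has the exact order $t^{-(r-1/2)\beta}$ with the following $\beta$.

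| Converging at speed $t^{-b}$ | Online algorithm of [16], best parameters | Best estimator |
|---|---|---|
| the marginals | $\min\{\frac1{2r+\gamma},\,b\}$ | $\min\{\frac1{2r+\gamma},\,b\}$ |
| their time averages | $\min\{\frac1{2r+\gamma},\,\frac{2b}3\}$ | $\min\{\frac1{2r+\gamma},\,b\}$ |

The factor $\frac23$ is caused by the order in which the examples arrive. It is sharp for every positive Hölder exponent. A shuffled version of the algorithm removes it and is minimax optimal for all $r>\frac12$.

The main upper bound does not need independence, so it also applies along a single trajectory of a Markov chain or of a hyperbolic system.

## 2 Setting and Modes of Convergence

Let $(X,d)$ be a compact metric space. For $x\in X$ let $\rho_x$ be a probability measure on $[-M,M]$ with mean $f_\rho(x)$. The inputs $x_1,x_2,\dots$ form a random sequence in $X$. Given this whole sequence, the outputs are independent and $y_t$ has law $\rho_{x_t}$. We write $z_t=(x_t,y_t)$.

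Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. The algorithm of [16, 17] starts from $f_1=0$ and sets
$$f_{t+1}=f_t-p_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big).\tag{2.1}$$

Fix $0\le s\le1$. We write $\|\mu\|_*$ for the norm of a signed measure in the dual of $C^s(X)$, where
$$\|\phi\|_{C^s}=\|\phi\|_\infty+\sup_{u\ne v}\frac{|\phi(u)-\phi(v)|}{d(u,v)^s}.$$
For a random element $\xi$ of $\mathcal H_K$, or a random measure, we write $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$. The inner norm is $\|\cdot\|_K$ or $\|\cdot\|_*$ respectively.

Dependence is handled by conditioning on a delayed past, as in [1]. Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$, trivial for $t\le0$. Fix a nondecreasing sequence of positive integers $\ell_t$, called *lags*, and let $\rho_X^{(t)}$ be the conditional law of $x_t$ given $\mathcal F_{t-\ell_t}$. For independent inputs we take $\ell_t=1$, and $\rho_X^{(t)}$ is the marginal distribution considered in [16].

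**Definition 1.** Let $0<b\le1$, $C_0\ge1$, and let $\rho_X$ be a probability measure on $X$. The sequence $\{\rho_X^{(t)}\}$ **converges with order $b$** if
$$\|\rho_X^{(t)}-\rho_X\|_2\le C_0t^{-b},\qquad t\in\mathbb N.\tag{2.2}$$
It **converges on average with order $b$** if
$$\Big\|\frac1t\sum_{i=1}^t\rho_X^{(i)}-\rho_X\Big\|_2\le C_0t^{-b},\qquad t\in\mathbb N.\tag{2.3}$$

Exponential convergence implies both conditions with $b=1$. For $b<1$, (2.2) implies (2.3) with another constant. For deterministic inputs, (2.3) is a bound on the empirical measure.

Condition (2.2) for independent samples is due to Hu and Zhou [10]. Chen, Li and Zhang [6] prove consistency of (2.1) for non-stationary data under persistence of excitation. Stationary mixing chains are treated in [15].

## 3 Main Results on Sharp Rates

**Definition 2.** The **kernel condition** is
$$\|K_u-K_v\|_K\le\kappa_s\,d(u,v)^s,\qquad u\ne v.\tag{3.1}$$

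It follows from the four-point kernel condition of [16] by taking the two pairs of points equal.

Let $T_xf=f(x)K_x$ and $L_\mu=\int T_x\,d\mu(x)$, as operators on $\mathcal H_K$. Throughout, $L=L_{\rho_X}$ and $\nu=r-\frac12>0$.

**Definition 3.** The **regularity condition** of order $r$ is
$$f_\rho=L^\nu h_\rho\ \text{ on }X,\qquad\|h_\rho\|_K\le R.\tag{3.2}$$
The **capacity condition** of order $0<\gamma\le1$ is
$$\operatorname{Tr}\big(L(L+\lambda I)^{-1}\big)\le D\lambda^{-\gamma},\qquad\lambda>0.\tag{3.3}$$

Condition (3.2) is the regularity condition of [16], written in $\mathcal H_K$. Condition (3.3) always holds with $\gamma=1$ and $D=\kappa^2$.

We use the parameters
$$\lambda_t=\lambda_1t^{-\beta},\quad p_t=p_1t^{-\theta},\qquad\lambda_1,p_1,\beta,\theta>0,\quad\beta+\theta\le1.\tag{3.4}$$

Two examples illustrate the main theorem. They use the values $r=1$, $\theta=\frac23$, $\beta=\frac13$, $p_1\lambda_1>\frac16$, for which [16] derives the rate $t^{-1/6}$ from exponential convergence.

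**Example 1.** For independent inputs with $\|\rho_X^{(t)}-\rho_X\|_*=O(t^{-1/3})$, we have $\|f_{t+1}-f_\rho\|_2=O(t^{-1/6})$.

**Example 2.** The same rate holds for every deterministic sequence with $\|\frac1t\sum_{i\le t}\delta_{x_i}-\rho_X\|_*=O(t^{-1/2})$.

Theorems 2 and 3 will show that neither $\frac13$ nor $\frac12$ can be lowered in general.

**Theorem 1.** *Assume (3.1)–(3.4) with $\frac12<r\le\frac32$, and let $\ell_t\le C_0t^{\min\{\theta,(1+\gamma)\beta\}}$. Assume (2.2) or (2.3), and put accordingly*
$$\zeta=\min\{\beta,b\}\qquad\text{or}\qquad\zeta=\min\Big\{\beta,\ b+\theta+\frac\beta2-1\Big\}.$$
*Suppose that*
$$\omega:=\min\Big\{\nu\zeta,\ \frac{\theta-\beta+(1-\gamma)\zeta}2\Big\}>0.$$
*Then for all $t\in\mathbb N$,*
$$\|f_{t+1}-f_\rho\|_2\le C\begin{cases}t^{-\omega},&\text{if }\beta+\theta<1\text{ or }p_1\lambda_1>\omega,\\ t^{-\omega}\log(t+1),&\text{if }\beta+\theta=1,\ p_1\lambda_1=\omega,\\ t^{-p_1\lambda_1},&\text{if }\beta+\theta=1,\ p_1\lambda_1<\omega.\end{cases}\tag{3.5}$$
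*The constant $C$ depends only on the exponents and on $M,\kappa,\kappa_s,R,D,C_0,p_1,\lambda_1$.*

**Remark 1.** Taking $b=\gamma=1$ in (2.2) and (3.3) recovers both cases $\beta>0$ of [16, Theorem 1], now in mean square. The bounds given there for $\beta=0$ do not tend to zero, and we do not consider that case.

### 3.1 Optimal learning rates

**Corollary 1.** *In the setting of Theorem 1, choose*
$$\beta=\min\Big\{\frac1{2r+\gamma},b\Big\}\ \text{ under (2.2)},\qquad\beta=\min\Big\{\frac1{2r+\gamma},\frac{2b}3\Big\}\ \text{ under (2.3)},$$
*with $\theta=1-\beta$ and $p_1\lambda_1>\nu\beta$. Then $\|f_{t+1}-f_\rho\|_2\le Ct^{-\nu\beta}$.*

Indeed, these choices give $\zeta=\beta$, and $(2r+\gamma)\beta\le1$ gives $\omega=\nu\beta$.

Thus the rate of [16] holds as soon as the marginals converge with order $b\ge\frac1{2r+1}$. The sufficient condition in [10], which we quote from memory, is $b>1+\frac1{2r+1}$. For $\gamma=1$ it is not necessary to know $b$: under (2.2), the original parameters of [16] give the exponent $\nu\min\{b,\frac1{2r+1}\}$.

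The exponent $\nu/(2r+\gamma)$ is the known minimax exponent for i.i.d. data [3]. See [8, 9] for capacity dependent online rates with such data, and [11] for batch ridge regression along stationary chains. Our concern is the dependence on $b$.

Call a learning problem *normalized* if its inputs are independent and the assumptions in question hold with $M=\kappa=R=C_0=1$ and $\kappa_s=D=2$. Put
$$\omega^*=\min\Big\{\frac{\nu}{2r+\gamma},\ \nu b,\ b\Big\}.$$

**Theorem 2.** *Let $r>\frac12$. There is $c>0$ with the following property. For each $t$ there are a finite space $X$, a kernel $K$, and finitely many normalized problems on $(X,K)$ satisfying (2.2), (2.3) and (3.1)–(3.3), such that every estimator $\hat f$ based on $z_1,\dots,z_t$ has*
$$\|\hat f-f_\rho\|_2\ge ct^{-\omega^*}$$
*on at least one of them.*

Hence Corollary 1 is minimax optimal under (2.2), for every $b$.

### 3.2 The cost of the order of arrival

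Under (2.3) there is a gap between Corollary 1 and Theorem 2. The next result shows that the algorithm is responsible for it.

Call parameters *admissible* if $p_i,\lambda_i\ge0$ and $p_i(K(x_i,x_i)+\lambda_i)\le1$ for all $i$. They may depend on the data, on the problem and on the horizon. The parameters of Corollary 1 are admissible when $\lambda_1=\kappa^2$ and $p_1=1/(2\kappa^2)$.

**Theorem 3.** *Let $s>0$ and $r>\frac12$. There are $c,q>0$ such that the following hold.*

*(a) For each $t$ there is a normalized problem satisfying (2.3) and (3.1)–(3.3), with deterministic inputs and noiseless outputs, on which all admissible parameters give*
$$\|f_{t+1}-f_\rho\|_K\ge ct^{-2\nu b/3}.$$

*(b) There is one problem satisfying (2.3) and (3.1)–(3.3), with independent inputs and noiseless outputs, on which almost surely, for all $t$ and all admissible parameters,*
$$\|f_{t+1}-f_\rho\|_K\ge ct^{-2\nu b/3}(\log(t+1))^{-q}.$$

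That a fixed order can be slow on ill-conditioned problems is known in finite-sum optimization [12]. Theorem 3 gives the exact loss in the present setting. We do not know whether $\frac23$ is sharp for $s=0$.

Shuffling removes the loss. For even $n$, let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, independent of the data. Let $\hat f_n$ be the output of (2.1) on $z_{\pi(1)},\dots,z_{\pi(n/2)}$, with
$$\lambda_i=0,\qquad p_i=p=\frac{n^{\beta-1}}{2\kappa^2},\qquad\beta=\min\Big\{\frac1{2r+\gamma},b\Big\}.$$

**Theorem 4.** *Assume (3.1)–(3.3) with any $r>\frac12$, and (2.3) with $\ell_t=1$. Then $\|\hat f_n-f_\rho\|_2\le Cn^{-\omega^*}$, where $C$ depends only on the exponents and constants in the assumptions.*

So $t^{-\omega^*}$ is the minimax rate under (2.3) for all $r>\frac12$. To use this procedure on a stream, let $n$ run through the powers of two and compute $\hat f_n$ during the times $n<t\le2n$. This takes at most one update per new example.

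### 3.3 Main difficulty under averaged convergence

The proof in [16] follows the regularized minimizer for the current marginal and sums its displacements. Under (2.3) the marginals may change by a fixed amount at every step, and that sum is too large.

We work instead with partial sums. Summation by parts is classical in stochastic approximation [2], and partial sums of gradient errors are used to assess data orderings in [14]. The sharp exponent requires the following form, proved in Section 6.

**Proposition 1.** *Let $B_m,\dots,B_t$ be self-adjoint operators on a Hilbert space, with $0\le B_i\le\delta I$ and $\delta\le1$. Put $\Pi_i=(I-B_t)\cdots(I-B_i)$ and $\Pi_{t+1}=I$. For any vectors $U_{m-1},\dots,U_t$,*
$$\Big\|\sum_{i=m}^t\Pi_{i+1}(U_i-U_{i-1})\Big\|\le\|U_t\|+\|U_{m-1}\|+\Big(\delta\sum_{i=m}^t\|U_{i-1}\|^2\Big)^{1/2}.$$

The triangle inequality would give $\delta\sum\|U_{i-1}\|$ as the last term. That leads to $b/2$ in place of $2b/3$.

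## 4 Inputs Generated by Stochastic Operators

In this section and the next we assume (3.1)–(3.3) with $\frac12<r\le\frac32$.

The iterates of a compact stochastic operator converge only if the initial measure has no periodic component [16, Corollary 3]. Their averages need no such restriction.

**Proposition 2.** *Let $\mathcal A$ be a compact linear operator on the space of finite signed measures on $X$ which maps probability measures to probability measures. Let the inputs be independent with $\rho_X^{(t+1)}=\mathcal A\rho_X^{(t)}$. Then (2.3) holds with $b=1$ for some $\rho_X$.*

*Proof.* The powers of $\mathcal A$ are contractions in total variation, so $\ker(I-\mathcal A)^2=\ker(I-\mathcal A)$. By the Riesz–Schauder theory, the space is the direct sum of the kernel and the range of $I-\mathcal A$. Write $\rho_X^{(1)}=\rho_X+(I-\mathcal A)\mu$ with $\mathcal A\rho_X=\rho_X$. Then
$$\sum_{i=1}^t(\rho_X^{(i)}-\rho_X)=\mu-\mathcal A^t\mu$$
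is bounded in total variation, hence in $\|\cdot\|_*$. As a limit of probability measures, $\rho_X$ is a probability measure. □

Since $\frac1{2r+1}<\frac23$, the rate of [16] holds for every such operator and every initial measure.

Next we take all the inputs from one trajectory.

**Example 3.** Let $\{x_t\}$ be a Markov chain, with any initial law, whose transition kernel satisfies
$$\sup_x\|P^k(x,\cdot)-\rho_X\|_*=O(k^{-a}),\qquad a\ge\frac1{\gamma+\min\{2r-1,1\}}.$$
Take $\beta=\frac1{2r+\gamma}$, $\theta=1-\beta$ and $\ell_t=\lceil t^\tau\rceil$, where
$$\tau=\min\{\theta,(1+\gamma)\beta\}=\beta(\gamma+\min\{2r-1,1\}).$$
For large $t$ we have $\rho_X^{(t)}=P^{\ell_t}(x_{t-\ell_t},\cdot)$. As $a\tau\ge\beta$, (2.2) holds with $b=\beta$. Corollary 1 gives the rate $t^{-\nu/(2r+\gamma)}$.

## 5 Inputs Generated by Dynamical Systems

The first example has no mixing.

**Example 4.** Let $\{x_t\}$ be any orbit of a rotation of $\mathbb R/\mathbb Z$ by a badly approximable number, and let $s=1$. The discrepancy of the first $t$ points is $O(t^{-1}\log(t+1))$. By Koksma's inequality, (2.3) holds for every $b<1$, with $\rho_X$ the Lebesgue measure. Both facts are in [13, Chapter 2]. So the rate of [16] holds along each orbit.

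Now let $X$ be a topologically mixing Axiom A attractor of a $C^2$ diffeomorphism $\mathcal S$, and let $\rho_X$ be its Sinai–Ruelle–Bowen measure. We use the following facts from [4, Chapters 1, 3, 4]. The system $(X,\mathcal S,\rho_X)$ is a factor of a two-sided subshift of finite type with an invariant Gibbs measure $\mathsf m$. Moreover, for some $C>0$ and $0<\alpha<1$:

1. sequences which agree on $[-k,k]$ have images at distance at most $C\alpha^k$;
2. $|\mathsf m(E\cap F)-\mathsf m(E)\mathsf m(F)|\le C\alpha^k\mathsf m(E)\mathsf m(F)$ for cylinders $E,F$ whose coordinate intervals are at distance at least $k$.

**Proposition 3.** *Let $s>0$ and $x_{t+1}=\mathcal Sx_t$, where $x_1$ has a bounded density with respect to $\rho_X$. With $\beta=\frac1{2r+\gamma}$, $\theta=1-\beta$ and $p_1\lambda_1>\nu\beta$, we have $\|f_{t+1}-f_\rho\|_2=O(t^{-\nu/(2r+\gamma)})$.*

*Proof.* A bounded density changes the mean square error by at most a constant factor, so let $x_1$ have law $\rho_X$. Choose $k_t=\lceil c\log(t+1)\rceil$ with $\alpha^{sk_t}\le t^{-2}$. By fact 1 there is $\tilde x_t\in X$, depending only on the symbols in $[t-k_t,t+k_t]$, with $d(x_t,\tilde x_t)^s=O(t^{-2})$. Its law is within $O(t^{-2})$ of $\rho_X$ in $\|\cdot\|_*$.

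Put $\ell_t=3k_t$. The points $\tilde x_i$ with $i\le t-\ell_t$ depend on finitely many symbols, all of index at most $t-2k_t$. By fact 2, conditioning on these points changes the law of $\tilde x_t$ by $O(t^{-2})$ in total variation. So $\{\tilde x_t\}$ satisfies (2.2) with $b=1$. Remark 2 below transfers Theorem 1 to $\{x_t\}$. □

## 6 Error Analysis

We write $a\lesssim a'$ for $a\le Ca'$, with $C$ as in the theorem being proved, and $a\asymp a'$ if also $a'\lesssim a$.

Consider a block of indices $m\le i\le t$ on which the parameters are deterministic and
$$p_i(\kappa^2+\lambda_i)\le\delta\le\tfrac12.\tag{6.1}$$
Sums without limits run over this block. Put
$$T_i=T_{x_i},\qquad w_i=p_i\lambda_i,\qquad B_i=p_i(T_i+\lambda_iI),\qquad A_i=I-B_i,$$
and let $\Pi_i$ be as in Proposition 1. Then $0\le A_i\le(1-w_i)I$. Iterating (2.1) gives
$$f_{t+1}-f_\rho=\Pi_m(f_m-f_\rho)-Wf_\rho+N,\tag{6.2}$$
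where
$$W=\sum w_i\Pi_{i+1},\qquad N=\sum p_i(y_i-f_\rho(x_i))\Pi_{i+1}K_{x_i}.$$
We prepare the estimates for $Wf_\rho$ in subsection 6.1 and those for $N$ in subsection 6.2.

### 6.1 Sums along products of contractions

*Proof of Proposition 1.* Since $B_i\le I-(I-B_i)^2$, telescoping gives
$$\sum\Pi_{i+1}B_i\Pi_{i+1}^*\le\sum\big(\Pi_{i+1}\Pi_{i+1}^*-\Pi_i\Pi_i^*\big)\le I.\tag{6.3}$$
From $\Pi_{i+1}-\Pi_i=\Pi_{i+1}B_i$ we get
$$\sum\Pi_{i+1}(U_i-U_{i-1})=U_t-\Pi_mU_{m-1}-\sum\Pi_{i+1}B_iU_{i-1}.$$
The inner product of the last sum with a unit vector $g$ is $\sum\langle B_i^{1/2}U_{i-1},B_i^{1/2}\Pi_{i+1}^*g\rangle$. By the Schwarz inequality and (6.3), it is at most $(\delta\sum\|U_{i-1}\|^2)^{1/2}$. □

The next lemma allows $\Pi_{i+1}$ to be correlated with the vector it multiplies. It uses Gordin's martingale decomposition [7].

**Lemma 1.** *Let the points $x_i$ and the bounded random vectors $\xi_i\in\mathcal H_K$ be adapted to a filtration $\{\mathcal G_i\}$, with $\mathbb E(\xi_i|\mathcal G_{i-\ell})=0$. Put $V=\sum\|\xi_i\|_2^2$. Then, with an absolute constant $C$,*
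$$\Big\|\sum\Pi_{i+1}\xi_i\Big\|_2^2\le C\ell(1+\delta\ell)V.$$

*Proof.* First let $\ell=1$. The sum equals $v_{t+1}$, where $v_m=0$ and
$$v_{i+1}=A_iv_i+\xi_i=A_i(v_i+\xi_i)+B_i\xi_i.$$
As $A_i^2+B_i^2\le I$, we have $\|v_{i+1}\|_K^2\le\|v_i+\xi_i\|_K^2+\|\xi_i\|_K^2$. Since $v_i$ is $\mathcal G_{i-1}$-measurable, $\|v_{i+1}\|_2^2\le\|v_i\|_2^2+2\|\xi_i\|_2^2$. This gives the bound $2V$.

In general, put $\xi_j=0$ outside the block and define
$$U_i=\sum_{j=i+1}^{i+\ell-1}\mathbb E(\xi_j|\mathcal G_i),\qquad\Delta_i=\xi_i+U_i-U_{i-1}.$$
The $\Delta_i$ are the increments of the martingale $\mathbb E(\sum_j\xi_j|\mathcal G_i)$. Also $\mathbb E\langle\xi_i,\xi_j\rangle_K=0$ when $|i-j|\ge\ell$. Hence
$$\sum\|\Delta_i\|_2^2\le\Big\|\sum\xi_j\Big\|_2^2\le2\ell V.$$
Furthermore $U_t=0$, $\|U_{m-1}\|_2^2\le\ell V$ and $\sum\|U_{i-1}\|_2^2\le\ell^2V$. Apply the first case to the $\Delta_i$ and Proposition 1 to the $U_i$. □

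### 6.2 Errors caused by the measures and by the noise

**Lemma 2.** *Let $C_K=\kappa^2+2\kappa\kappa_s$. For a signed measure $\mu$ and an operator $Q$ with $\|Q\|\le1$,*
$$\Big|\int\langle QK_x,K_x\rangle_K\,d\mu\Big|\le C_K\|\mu\|_*,\qquad\|L_\mu\|\le C_K\|\mu\|_*.$$

*Proof.* By (3.1) the integrand has $C^s$ norm at most $C_K$. For unit vectors $f,g$, the choice $Q=\langle\cdot,f\rangle_Kg$ turns the integral into $\langle L_\mu f,g\rangle_K$. □

Let $Q_\eta$ be the spectral projection of $L$ for the interval $[0,\eta]$. By (3.3),
$$\operatorname{rank}(I-Q_\eta)\le2D\eta^{-\gamma},\qquad\int\|Q_\eta K_x\|_K^2\,d\rho_X=\operatorname{Tr}(Q_\eta L)\le2D\eta^{1-\gamma}.\tag{6.4}$$

The following bound holds for every order of the inputs. Its proof runs the potential argument of Cesa-Bianchi, Long and Warmuth [5] backwards in time.

**Lemma 3.** *For every $\eta>0$,*
$$\mathbb E\big(\|N\|_K^2\,\big|\,x_1,x_2,\dots\big)\le M^2\Big(\max_{m\le i\le t}p_i\Big)\Big(2D\eta^{-\gamma}+8\sum p_i\|Q_\eta K_{x_i}\|_K^2\Big).$$

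*Proof.* Let $G=\sum p_i\Pi_{i+1}T_i\Pi_{i+1}^*$. The outputs are conditionally independent, so the left side is at most $M^2(\max p_i)\operatorname{Tr}G$. By (6.3), $G\le I$. We claim that also
$$G\le8\sum p_iT_i.\tag{6.5}$$

Fix $g\in\mathcal H_K$ and put
$$g_i=\Pi_{i+1}^*g,\qquad q_i=1-w_i,\qquad c_i=\prod_{j=i+1}^tq_j,\qquad d_i=g_i-c_ig.$$
Then $d_t=0$ and $d_{i-1}=q_id_i-p_ig_i(x_i)K_{x_i}$. Since $p_i\kappa^2\le q_i\le1$,
$$\begin{aligned}\|d_{i-1}\|_K^2&\le\|d_i\|_K^2-p_iq_i\big(g_i(x_i)^2-2c_ig_i(x_i)g(x_i)\big)\\&\le\|d_i\|_K^2-p_iq_i\big(\tfrac12g_i(x_i)^2-2g(x_i)^2\big).\end{aligned}$$
Summing and using $\frac12\le q_i\le1$, we obtain
$$\langle Gg,g\rangle_K=\sum p_ig_i(x_i)^2\le8\sum p_ig(x_i)^2,$$
which is (6.5).

Now compute $\operatorname{Tr}G$ in an eigenbasis of $L$. Use $G\le I$ and (6.4) on the range of $I-Q_\eta$, and (6.5) on the range of $Q_\eta$. □

### 6.3 Proof of the main bound

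*Proof of Theorem 1.* Let $n=\lfloor t^{\beta+\theta}/2\rfloor$ and $m=t-n+1>t/2$. Choose a constant $t_0$ so large that, for $t\ge t_0$, we have $n\ge t^{\beta+\theta}/4$ and (6.1) holds with $\delta\lesssim p_t$. For $t<t_0$ the error is bounded by a constant.

Let $t\ge t_0$. Write $p=p_t$, $\lambda=\lambda_t$, $\ell=\ell_t$ and $\eta=t^{-\zeta}$. On the block,
$$p_i\asymp p,\quad\lambda_i\asymp\lambda,\quad np\lambda\asymp1,\quad\lambda\lesssim\eta\le1,\quad p\ell\lesssim1,\quad\ell\lesssim\lambda^{-1-\gamma}.$$
The definitions of $\zeta$ and $\omega$ give
$$t^{-b}\le\eta\ \text{ under (2.2)},\qquad p\sqrt\lambda\,t^{1-b}\lesssim\eta\ \text{ under (2.3)},\tag{6.6}$$
and
$$\eta^{2\nu}\le t^{-2\omega},\qquad p\lambda^{-\gamma}\lesssim p\lambda^{-1}\eta^{1-\gamma}\lesssim t^{-2\omega}.\tag{6.7}$$

The *first step* is to bound $N$. Let $\bar\mu$ be the average of the laws of $x_m,\dots,x_t$. The law of $x_i$ is $\mathbb E\rho_X^{(i)}$. So $\|\bar\mu-\rho_X\|_*\lesssim t^{-b}$ under (2.2), and $\|\bar\mu-\rho_X\|_*\lesssim t^{1-b}/n\asymp p\lambda t^{1-b}$ under (2.3). In both cases
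$$\|\bar\mu-\rho_X\|_*\lesssim\eta.\tag{6.8}$$
Lemmas 2 and 3, with (6.4), yield
$$\|N\|_2^2\lesssim p\big(\eta^{-\gamma}+pn(\eta^{1-\gamma}+\eta)\big)\lesssim p\lambda^{-1}\eta^{1-\gamma}\lesssim t^{-2\omega}.$$

The *second step* is to bound $Wf_\rho$. Let $u=(L+\eta I)^{-1}f_\rho$. Since $0<\nu\le1$, the spectral theorem gives
$$\|u\|_K\le R\eta^{\nu-1},\qquad\langle Lu,u\rangle_K\lesssim1+\eta^{2\nu-1}.$$
Put $L_i=L_{\rho_X^{(i)}}$. For each $i$,
$$f_\rho=(T_i+\lambda_iI)u+(\eta-\lambda_i)u-(T_i-L_i)u-(L_i-L)u.$$
Apply $w_i\Pi_{i+1}$ and sum over the block. This writes $Wf_\rho=J_1+J_2-J_3-J_4$.

We have $J_1=\sum\lambda_i(\Pi_{i+1}-\Pi_i)u$. The $\lambda_i$ decrease and $\|\Pi_i\|\le1$, so Abel summation gives $\|J_1\|_K\le2\lambda_m\|u\|_K\lesssim\eta^\nu$. Since $\sum w_i\lesssim1$, also $\|J_2\|_K\lesssim\eta^\nu$.

For $J_3$ apply Lemma 1 to $\xi_i=w_i(T_i-L_i)u$ and the filtration $\{\mathcal F_i\}$. This is allowed because $\ell_i\le\ell$. We have $\|\xi_i\|_2^2\le w_i^2\kappa^2\,\mathbb Eu(x_i)^2$. By (6.8) and Lemma 2,
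$$V\lesssim p\lambda\big(\langle Lu,u\rangle_K+\eta\|u\|_K^2\big)\lesssim p\lambda(1+\eta^{2\nu-1}).$$
The two bounds on $\ell$ then give
$$\|J_3\|_2^2\lesssim\ell p\lambda(1+\eta^{2\nu-1})\lesssim p\lambda^{-\gamma}+\eta^{2\nu}.$$

Under (2.2), Lemma 2 and the triangle inequality give $\|J_4\|_2\lesssim t^{-b}\|u\|_K\lesssim\eta^\nu$. Under (2.3), put $U_{m-1}=0$ and $U_k=\sum_{i=m}^kw_i(L_i-L)u$. Abel summation with the decreasing weights $w_i$, followed by Lemma 2, gives
$$\|U_k\|_2\le2w_m\max_{j\le t}\Big\|\sum_{i=1}^j(L_i-L)u\Big\|_2\lesssim p\lambda t^{1-b}\|u\|_K.$$
By Proposition 1, $pn\asymp\lambda^{-1}$ and (6.6),
$$\|J_4\|_2\lesssim(1+\sqrt{pn})\,p\lambda t^{1-b}\|u\|_K\lesssim p\sqrt\lambda\,t^{1-b}\|u\|_K\lesssim\eta^\nu.$$
With (6.7), these four estimates show that $\|Wf_\rho\|_2\lesssim t^{-\omega}$.

The *last step* is to join the blocks. Put $E_t=\|f_{t+1}-f_\rho\|_2$ and $a=p_1\lambda_1$. By (6.2),
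$$E_t\le\exp\Big(-\sum w_i\Big)E_{t-n}+Ct^{-\omega},\qquad t\ge t_0.$$

If $\beta+\theta<1$, then $\sum w_i\ge a/4$ and $n/t\to0$. After increasing $t_0$, we get
$$t^\omega E_t\le e^{-a/8}(t-n)^\omega E_{t-n}+C.$$
So $t^\omega E_t$ is bounded, by induction.

If $\beta+\theta=1$, then $t-n=\lceil t/2\rceil$ and $\sum w_i\ge a\log\frac{t+1}m$. Thus $F_t=(t+1)^aE_t$ satisfies
$$F_t\le F_{\lceil t/2\rceil}+Ct^{a-\omega}.$$
Iteration shows that $F_t$ is $O(t^{a-\omega})$, $O(\log(t+1))$ or $O(1)$ according as $a>\omega$, $a=\omega$ or $a<\omega$. This proves (3.5). □

**Remark 2.** Theorem 1 remains true if its hypotheses on the inputs hold for another sequence $\{\tilde x_t\}$ with $d(x_t,\tilde x_t)^s\le Ct^{-2}$ almost surely. Indeed, replacing $x_i$ by $\tilde x_i$ changes each $\|Q_\eta K_{x_i}\|_K^2$ in Lemma 3 by $O(t^{-2})=O(\eta)$. It changes $W$ in norm by at most
$$\Big(\sum w_i\Big)\sum p_j\|T_{x_j}-T_{\tilde x_j}\|=O(t^{-1}).$$
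Both changes are absorbed in the first two steps.

### 6.4 The shuffled algorithm

*Proof of Theorem 4.* Put $\eta=n^{-\beta}$ and $\varepsilon=n^{-b}$. Then
$$n^{-1}\le\varepsilon\le\eta,\qquad p\asymp(n\eta)^{-1},\qquad p\le p\eta^{-\gamma}\lesssim\eta^{2\nu}.$$
Since $\min\{\nu\beta,b\}=\omega^*$, it suffices to bound the error by $C(\eta^\nu+\varepsilon)$.

Use the block $1\le i\le n/2$ of the permuted sample, so that now $T_i=T_{x_{\pi(i)}}$. Then (6.2) reads $\hat f_n-f_\rho=-\Pi_1f_\rho+N$. No output is used twice, so Lemma 3 applies given the inputs and $\pi$. Together with (2.3), (6.4) and Lemma 2, it gives
$$\|N\|_2^2\lesssim p\big(\eta^{-\gamma}+pn(\eta^{1-\gamma}+\varepsilon)\big)\lesssim\eta^{2\nu}.$$

Next fix the inputs. Let $\hat L=\frac1n\sum_{j=1}^nT_{x_j}$, $u_i=(I-p\hat L)^{i-1}f_\rho$ and $\Phi=(I-p\hat L)^{n/2}$. Telescoping $\Pi_iu_i$ gives
$$\Phi f_\rho-\Pi_1f_\rho=p\sum\Pi_{i+1}(T_i-\hat L)u_i,$$
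and the spectral theorem gives $p\sum\langle\hat Lu_i,u_i\rangle_K\le\|f_\rho\|_K^2$.

Let $\hat L_i$ be the average of $T_{x_j}$ over the indices not drawn before step $i$. The vectors $(T_i-\hat L_i)u_i$ are martingale differences, with second moments at most $\kappa^2\langle\hat Lu_i,u_i\rangle_K$. By Lemma 1 they contribute $O(p)$ to the mean square.

The undrawn indices form a uniform random subset of size at least $n/2$. The variance formula for sampling without replacement therefore gives
$$\mathbb E_\pi\|(\hat L_i-\hat L)u_i\|_K^2\le\frac{2\kappa^2}n\langle\hat Lu_i,u_i\rangle_K.$$
By the Schwarz inequality these $n/2$ terms also contribute $O(p)$. Hence $\|\Phi f_\rho-\Pi_1f_\rho\|_2\lesssim\sqrt p$.

It remains to bound $\Phi f_\rho$. For deterministic $v$, split $(\hat L-L)v$ into the average of the martingale differences $(T_{x_j}-L_j)v$ and the average of the $(L_j-L)v$. By (2.3) and Lemma 2,
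$$\begin{aligned}\|(\hat L-L)v\|_2&\lesssim n^{-1/2}\big(\langle Lv,v\rangle_K+\varepsilon\|v\|_K^2\big)^{1/2}+\varepsilon\|v\|_K\\&\lesssim n^{-1/2}\|L^{1/2}v\|_K+\varepsilon\|v\|_K.\end{aligned}\tag{6.9}$$
Let $k=\lceil\nu\rceil-1$, $g=L^{\nu-k}h_\rho$ and $u=(L+\eta I)^{-1}g$. Then $\|u\|_K\lesssim\eta^{\nu-k-1}$ and $\|L^{1/2}u\|_K\lesssim\eta^{-1/2}$. Moreover,
$$f_\rho=L^kg=\hat L^k(\hat L+\eta I)u+\hat L^k(L-\hat L)u+\sum_{j=0}^{k-1}\hat L^j(L-\hat L)L^{k-1-j}g.$$
We have $\|\Phi\hat L^j\|\le\sup_{\sigma\ge0}\sigma^je^{-pn\sigma/2}\lesssim\eta^j$ for $0\le j\le k+1$. So (6.9) gives
$$\|\Phi f_\rho\|_2\lesssim\eta^\nu+\eta^k\big((n\eta)^{-1/2}+\varepsilon\eta^{\nu-k-1}\big)+n^{-1/2}+\varepsilon\lesssim\eta^\nu+\sqrt p+\varepsilon.$$
As $\sqrt p\lesssim\eta^\nu$, the theorem follows. □

## 7 Proofs of the Lower Bounds

We define kernels by prescribing the vectors $K_x$ in a Hilbert space; $\mathcal H_K$ is then their closed span. The symbols $e,e',e_j,e_j'$ denote orthonormal vectors. Outputs are noiseless unless stated otherwise.

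### 7.1 Arbitrary estimators

*Proof of Theorem 2.* Let distinct points have distance 1. We give one family of problems for each term in $\omega^*$.

In the first two families put $h=t^{-b}$, $\rho_X^{(i)}=\delta_0$ for $i\le t$, and $\rho_X^{(i)}=\rho_X$ for $i>t$. We shall have $\|\delta_0-\rho_X\|_*\le h$. Then (2.2) holds, and so does (2.3), because $h\min\{n,t\}\le n^{1-b}$.

*The term $\nu b$.* Let $X=\{0,1\}$, $K_0=e$, $K_1=e'$ and $\rho_X=(1-h)\delta_0+h\delta_1$. The functions $f_\rho=\pm h^\nu e'$ satisfy (3.2) and produce the same data up to time $t$. The error is at least $h^\nu$ for one of them.

*The term $b$.* Let $X=\{0,+,-\}$, $K_0=e$ and $K_\pm=(e\pm e')/\sqrt2$. Consider the two measures $\rho_X=(1-h)\delta_0+h\delta_\pm$, with operators $L_\pm$. Let $f_\rho^\pm=L_\pm^ke$, where $k=\lceil\nu\rceil$. These functions satisfy (3.2) and differ only in the sign of the $e'$ coordinate, so they produce the same data. In the basis $e,e'$,
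$$L_+=\begin{pmatrix}1-h/2&h/2\\h/2&h/2\end{pmatrix}.$$
The entries are nonnegative, so $\langle f_\rho^+,e'\rangle\ge(1-h/2)^{k-1}h/2\ge2^{-k}h$. The error is at least $2^{-k}h$ for one of the two problems.

In both families $L$ has rank at most 2 and trace 1, so (3.3) holds with $D=2$.

*The term $\nu/(2r+\gamma)$.* This is the usual argument of Assouad [18, Chapter 2]. Let $\eta=(4t)^{-1/(2r+\gamma)}$, $J=\lfloor\eta^{-\gamma}\rfloor$ and $X=\{0,\dots,J\}$, with $K_0=0$ and $K_j=e_j$. Draw the inputs i.i.d., with mass $\eta$ at each $j\ge1$ and the rest at 0. Then (3.3) holds, since $J\eta/(\eta+\lambda)\le\lambda^{-\gamma}$.

Let $f_\rho=a\sum_j\pm e_j$ with $a=\eta^\nu/(2\sqrt J)\le\frac12$, and let $y\in\{-1,1\}$ have mean $f_\rho(x)$. If two sign patterns differ in one place, the Kullback–Leibler divergence between their sample laws is
$$t\eta\,a\log\frac{1+a}{1-a}\le4t\eta a^2\le2t\eta^{2r+\gamma}=\frac12.$$
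By Pinsker's inequality their total variation distance is at most $\frac12$. For uniformly random signs, any estimator thus gets each sign wrong with probability at least $\frac14$. Its average squared error is at least $Ja^2/4=\eta^{2\nu}/16$. □

### 7.2 The online algorithm

We need a balanced sequence of signs with few changes.

**Lemma 4.** *Let $0<h\le1$ and $C_b=3/(1-2^{-b})$. There are signs $\sigma_1,\sigma_2,\dots$ whose partial sums satisfy $|S_n|\le n^{1-b}/h$ for all $n$, and which change at most $C_bht^b$ times up to any time $t$.*

*Proof.* The function $g(n)=n^{1-b}/h$ is nondecreasing and at least 1. Start with $\sigma_1=1$, and keep the previous sign unless that would make $|S_n|>g(n)$.

If a change occurs at time $n$, then $S_{n-1}=\sigma_{n-1}\lfloor g(n)\rfloor$. So the bound is preserved, and the new sign lasts at least $2\lfloor g(n)\rfloor\ge g(n)$ steps. Hence $[2^k,2^{k+1})$ contains at most $1+h2^{kb}$ changes.

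A change at time $n$ also requires $n>g(n)$, that is, $hn^b>1$. If the interval contains a change, then $1<2h2^{kb}$, and it contains at most $3h2^{kb}$ changes. Sum over $2^k\le t$. □

*Proof of Theorem 3.* Put $h(t)=(8C_bt^b)^{-1/3}$. Since $C_b\ge6$,
$$(1+C_bht^b)h^2\le\tfrac14\qquad\text{for }0<h\le h(t).\tag{7.1}$$

(a) Let $h=h(t)$ and $X=\{+,-\}$, with
$$d(+,-)^s=h,\qquad K_\pm=\sqrt{1-h^2}\,e\pm he'.$$
Let $\rho_X$ be uniform. Then $Le'=h^2e'$, and (3.1)–(3.3) hold for $f_\rho=ae'$ with $a=h^{2\nu}$. Take $x_i=\sigma_i$ from Lemma 4. Condition (2.3) holds because
$$\Big\|\sum_{i=1}^n(\delta_{x_i}-\rho_X)\Big\|_*=\frac{|S_n|}2\|\delta_+-\delta_-\|_*\le n^{1-b}.$$

Consider a run of equal inputs $x$, and let $k=K_x$, a unit vector. One step of (2.1) multiplies the component of $f_i$ orthogonal to $k$ by $1-p_i\lambda_i\in[0,1]$. Along $k$ it gives
$$\langle f_{i+1},k\rangle=(1-p_i\lambda_i-p_i)\langle f_i,k\rangle+p_i\langle f_\rho,k\rangle.\tag{7.2}$$
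Since $|\langle f_\rho,k\rangle|=ha$, admissibility implies
$$|\langle f_{i+1},k\rangle|\le\max\{|\langle f_i,k\rangle|,\ ha\}.$$
So a whole run, however long, increases $\|f_i\|_K^2$ by at most $h^2a^2$.

There are at most $1+C_bht^b$ runs up to time $t$. By (7.1), $\|f_{t+1}\|_K\le a/2$. Therefore
$$\|f_{t+1}-f_\rho\|_K\ge\frac a2=\frac12(8C_b)^{-2\nu/3}\,t^{-2\nu b/3}.$$

(b) We place copies of this example in orthogonal planes. For $j\ge1$ put
$$h_j=2^{-j},\qquad c_j=j^{-1/\gamma},\qquad\mu_j=\frac1{j(j+1)}.$$
Let $X=\{0\}\cup\{(j,\pm):j\ge1\}$, with
$$K_0=0,\qquad K_{(j,\pm)}=c_j\Big(\sqrt{1-h_j^2}\,e_j\pm h_je_j'\Big).$$
Let $d^s$ equal $c_jh_j$ within the $j$th pair. Let it equal $c_j$ between a point of that pair and either 0 or a point of a later pair. Then $d$ is an ultrametric, $X$ is compact, and (3.1) holds with $\kappa_s=2$.

Let $\rho_X$ give mass $\mu_j/2$ to each point of the $j$th pair. The two eigenvalues of $L$ in the $j$th plane are at most $c_j^2$. Thus $\operatorname{Tr}L^\gamma<\infty$, which implies (3.3). The eigenvalue at $e_j'$ is $\mu_jc_j^2h_j^2$, so (3.2) holds for
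$$f_\rho=\sum_ja_je_j',\qquad a_j=\mu_j(\mu_jc_j^2h_j^2)^\nu.$$
Let $\sigma^{(j)}$ be the sequence of Lemma 4 for $h_j$. Draw the inputs independently from
$$\rho_X^{(i)}=\sum_j\mu_j\,\delta_{(j,\sigma_i^{(j)})}.$$
The computation in (a), summed with the weights $\mu_j$, gives (2.3).

Let $P_j$ be the projection onto the $j$th plane. A step at a point outside the $j$th pair multiplies $P_jf_i$ by $1-p_i\lambda_i$. During a run of $\sigma^{(j)}$, only one point $x$ of that pair can be drawn. A step at $x$ obeys (7.2) with $k=K_x/c_j$, where $p_i$ is replaced by $p_ic_j^2$ except in the product $p_i\lambda_i$.

As in (a), each run therefore increases $\|P_jf_i\|_K^2$ by at most $h_j^2a_j^2$. It follows that $\|f_{t+1}-f_\rho\|_K\ge a_j/2$ whenever $h_j\le h(t)$. The least such $j$ satisfies $h_j>h(t)/2$ and $j=O(\log(t+1))$. This proves (b) with $q=2+2\nu(1+1/\gamma)$. □

**Remark 3.** Parameters of the form (3.4) with large $p_1$ fail to be admissible for a bounded number of initial steps. Those steps produce an iterate of norm $O(ha)$ in (a), and of norm $O(h_ja_j)$ in the $j$th plane in (b). After $h(t)$ is decreased by a constant factor, the same proof applies. So Theorem 3 covers every choice (3.4), with $c$ depending on that choice.
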